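# Hard Constraints in Markov Decision Processes: The Price of Replacing Mixing Time by Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markov Decision Process (MDP) with $S$ states and diameter $D$, in which the agent draws on $M$ replenished resources and may never overspend any of them. Rewards and costs are bounded, $2\le M\le 2^S$, and every state has an action that saves at least $\zeta$ units of every resource. Singh, Gupta and Shroff studied this problem for unichain MDPs. We ask how good a guarantee can be when it may not depend on the mixing time.

If each resource is kept in a buffer of size $B\ge D\min\{S,M\}$, we show that the worst-case loss of average reward is
$$\Theta\Big(\min\Big\{1,\ \frac{D}{\zeta B}\sqrt{m\log(eM/m)}\Big\}\Big),\qquad m=\min\{S,M\}.$$
For $S\ge M$ and constant $\zeta$ this is $\Theta(D\sqrt M/B)$. In contrast, a unichain MDP with mixing time $T_M$ admits loss $O((T_M+\log M)/B)$. Again for $S\ge M$ and constant $\zeta$, the worst-case regret over $T\gtrsim D$ steps with unlimited storage and a *known* MDP is $\Theta(M^{1/4}\sqrt{DT})$ when $T\ge DM^{3/2}$. For shorter horizons it is $D^{1/3}T^{2/3}$, up to a factor $(\log M)^{1/3}$. The lower bounds hold for unichain, strictly feasible instances. Finally, a learner that knows the rewards, the costs and a bound on the diameter attains the same long-run bound, without ever violating a constraint.

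## 1. Introduction

An agent that controls an MDP often consumes resources that arrive at a fixed rate. If only the expected average consumption is constrained, the best average reward $r^*$ is the value of a linear program. If the agent can spend only what has already arrived, it must also correct the fluctuations in its consumption. In a rapidly mixing MDP these fluctuations are small. In a slowly mixing one, the agent can correct them by travelling to other states, and a trip may take $D$ steps.

As an example, consider a mobile robot that uses $M$ consumables, in proportions that depend on where it works. The supply may suffice for the right mix of locations although it suffices for no single location. A trip that relieves one consumable then strains others. We want to know how often the robot must travel, and how much storage it needs.

We study two versions of this question.

a) **Hard constraints:** at every time, the cumulative consumption of each resource is at most its cumulative supply.

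b) **Finite buffers:** in addition, at most $B$ units of each resource can be stored.

### 1.1 Previous Works

**Average Constraints:** Jaksch et al. (2010) proved that learning an unconstrained MDP can cost $\Omega(\sqrt{DSAT})$, where $A$ is the number of actions. Singh et al. (2020) give regret bounds for constrained MDPs in terms of the mixing time $T_M$. They ask whether $T_M$ can be replaced by $D$, and whether the dependence on $M$ can be removed. For weakly communicating models, $\tilde O(\sqrt T)$ bounds are due to Chen et al. (2022) and, with an efficient algorithm, to Yu et al. (2026). These involve the bias spans of an optimal constrained policy, which the diameter does not control. Cheung (2019) identified the tension between balancing several outcomes and paying for travel, and illustrated it with an example. Our lower bounds quantify this tension and do not rely on any uncertainty about the model.

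**Hard Constraints:** We follow the formulation of Singh et al. (2020). They state that a buffer-based policy has loss exponentially small in $B$, and they bound a shifted regret using the diameter of a lifted process. Onyeze et al. (2025) show, in an inventory model with independent arrivals, that the loss passes from $\Theta(1/B)$ to exponentially small once the controller is given some slack. The exponent in $1/B$ is thus not new. Our subject is the joint dependence on $D$, $M$ and $S$, for which we know of no earlier matching bounds.

**Discrepancy:** The function $\sqrt{m\log(eM/m)}$ is the discrepancy bound of Spencer (1985). The closest precedent for our upper bound is Smirnov and Vershynin (2026). They confine a walk with independent symmetric steps by discarding some steps, using an auxiliary position whose density has small Fisher information. We borrow this device. Our steps are dependent, are not symmetric, and cannot be discarded. We therefore combine the device with the idea behind the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018), which changes the velocity just often enough to keep it independent of the position.

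### 1.2 Contributions

All results are under the assumptions of Section 3.3.

**Lower Bounds**

1. We construct a known, unichain, strictly feasible MDP on which no rule keeps all $M+1$ sample-path regrets small, even at a single terminal time (Theorem 3).
2. The example shows that the $S$-free guarantee $O((T_M+\log M)/(\zeta B))$, which we also prove, has no analogue with $D$ in place of $T_M$. A bound that is free of $S$ and $T_M$ and decays as $1/B$ must grow as $\sqrt M$. One that is polylogarithmic in $M$ cannot decay faster than $B^{-1/2}$, up to logarithms (Theorem 7).

**Matching Upper Bounds**

1. We give a controller for every communicating MDP (Theorem 6). Its loss is worst-case optimal up to a universal constant if $B/D\ge\min\{S,M\}$ or $B/D\le\sqrt M$. In between, a factor of at most $O(\sqrt{\log M})$ remains open.
2. With unlimited storage, its regret is worst-case optimal up to a constant for long horizons, and up to $O((\log M)^{1/3})$ for all $T\gtrsim D/\zeta$ (Theorem 8).
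3. An optimistic version attains the same long-run bound when the transitions are unknown. Its regret is measured against $r^*$ itself and involves no lifted diameter (Theorem 10).

Our finite-horizon example forces at most order $\sqrt{DST}$ in the weighted regret. It therefore does not exclude a learning bound of the form $DS\sqrt{AT}$ under average constraints.

## 2. Preliminaries

The process $(s_t,a_t)$ has finite state and action spaces and transition probabilities $p(s,a,s')$. The reward is $r(s,a)$. The $i$-th cost is $c_i(s,a)$, and $c_i^{ub}$ units of resource $i$ arrive per step. We work with the *net costs* $g_i:=c_i-c_i^{ub}$. A *rule* may be randomized and history dependent.

Let $T_{s,s'}$ be the time needed to hit $s'$ from $s$, with $T_{s,s}=0$. With $\pi$ ranging over stationary policies, set
$$D(p):=\max_{s,s'}\min_\pi \mathbb E_\pi T_{s,s'},\qquad T_M:=\max_{s,s'}\max_\pi \mathbb E_\pi T_{s,s'}.$$
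As in Singh et al. (2020), we call $T_M$ the mixing time, and call $p$ *unichain* if $T_M<\infty$.

The benchmark $r^*=r^*(p)$ is the maximum of $\sum_{s,a}\mu(s,a)r(s,a)$ over probability measures $\mu$ satisfying
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s,a,s')\quad\forall s',\qquad \sum_{s,a}\mu(s,a)g_i(s,a)\le0\quad\forall i. \tag{1}$$
The reward and cost regrets are
$$\Delta^{(R)}(T):=\sum_{t=1}^T\big(r^*-r(s_t,a_t)\big),\qquad \Delta^{(i)}(T):=\sum_{t=1}^T g_i(s_t,a_t).$$

The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural, and $x\wedge y=\min\{x,y\}$. We write
$$m:=S\wedge M,\qquad \lambda:=\log(eM),\qquad b:=B/D,$$
$$\sigma(n):=\min\Big\{n,\sqrt{n\log(eM/n)}\Big\}\quad\text{for real } n\in[1,M].$$
Note that $\sqrt n\le\sigma(n)\le n$.

## 3. Problems Studied

Let $\mathcal C$ be the class of instances, initial state included, that satisfy Section 3.3 for given $S,M,D,\zeta$. The number of actions is arbitrary.

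### 3.1 Hard Sample-Path Constraints

A rule is *feasible* if almost surely $\Delta^{(i)}(t)\le0$ for all $i$ and $t$. The worst-case regret is
$$\mathcal R(T):=\sup_{\mathcal C}\ \inf_{\phi\text{ feasible}}\mathbb E_\phi\Delta^{(R)}(T).$$
The rule may depend on the instance, so no learning is involved.

### 3.2 Finite Buffers

Buffer $i$ starts at $x_{i,1}=0$ and evolves as $x_{i,t+1}=(x_{i,t}-g_i(s_t,a_t))\wedge B$. A rule is *$B$-feasible* if almost surely every buffer stays nonnegative. Such a rule is feasible, and its $i$-th net cost over any time interval is at most $B$. The worst-case loss is
$$\ell(B):=\sup_{\mathcal C}\ \inf_{\phi\ B\text{-feasible}}\ \limsup_{T\to\infty}\frac{\mathbb E_\phi\Delta^{(R)}(T)}{T}.$$

### 3.3 List of Assumptions Made

**Assumption 1** The MDP has at most $S$ states and $D(p)\le D$, where $S\ge2$ and $D\ge2$.

**Assumption 2** The functions $r$ and $g_i$ are known, with $r\in[0,1]$ and $g_i\in[-1,1]$.

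**Assumption 3** Every state has a *cheap action* with $g_i\le-\zeta$ for all $i$, where $\zeta\in(0,1]$.

**Assumption 4** $2\le M\le 2^S$.

Assumption 3 quantifies Assumption 4 of Singh et al. (2020). It makes (1) feasible and gives $\ell(B)\le1$ and $\mathcal R(T)\le T$. Assumption 4 yields
$$\sigma(m)=\sqrt{m\log(eM/m)}\ \ge\ c\lambda. \tag{2}$$
The equality holds because $\log(eM/m)\le m$. If $m\ge\sqrt M$, then $\sigma(m)\ge M^{1/4}\ge c\lambda$. Otherwise $m=S\ge\log_2M\ge\lambda/2$ and $\log(eM/m)\ge\lambda/2$.

## 4. Unachievable Regrets

We need cost vectors for which every imbalance in the time spent at the different states overdraws some resource. The next lemma, proved in Appendix E, is a version of a known property of random sign polytopes (Litvak et al., 2005).

**Lemma 1** For every real $n\in[1,M]$ there are an integer $k$ with $\max\{2,cn\}\le k\le\max\{2,n\}$, a number $\kappa\in[c\sigma(n)/n,1]$, and vectors $v_1,\dots,v_k\in[-1,1]^M$ with sum zero, such that
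$$\max_{i}\sum_{j=1}^k z_jv_j(i)\ge\kappa\|z\|_1\qquad\text{whenever }\sum_j z_j=0. \tag{3}$$

**Definition 2 (The Instance $\mathcal I_n$)** Take $k,\kappa,v_j$ from Lemma 1 and let $\theta:=\kappa/D$. The states are $1,\dots,k$. A *redraw* sends the process to a uniformly random state. In state $s$ the actions are as follows, and with the remaining probability the process stays at $s$.

| Action | Reward | Net cost vector | Transition |
|---|---|---|---|
| work | $1$ | $v_s$ | redraw w.p. $\theta$ |
| rest | $0$ | $-\zeta\mathbf 1$ | redraw w.p. $\zeta\theta$ |
| move to $j$ | $0$ | $\mathbf 1$ | go to $j$ w.p. $1/D$, redraw w.p. $\theta$ |

The instance is unichain, has diameter at most $D$, and belongs to $\mathcal C$ when $n\le m$. Always working has the uniform stationary law and zero mean net cost. Hence $r^*=1$.

The following result is proved in Appendix A.

**Theorem 3** Let $1\le n\le m$. On $\mathcal I_n$, for every rule, initial state and horizon $T$,
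$$\mathbb E\Big[2\zeta\Delta^{(R)}(T)+\max_i\Delta^{(i)}(T)\Big]\ \ge\ c\min\Big\{\zeta T,\ \frac{T\sigma(n)}{n},\ \sqrt{DT\sigma(n)}\Big\}-D.$$

**Remark 4** The rule need not be feasible. Suppose it keeps all $M+1$ regrets at time $T$ below some $F\ge0$ with probability $1-1/T$. Then the left side is at most $3F+3$. So the theorem also limits high-probability guarantees under average constraints.

## 5. Control Under Hard Constraints

### 5.1 Control with Known MDP

Fix an optimal $\mu$ in (1). Let $\nu$ be its state marginal, and let $\pi(a|s):=\mu(s,a)/\nu(s)$ on the support of $\nu$. We treat the reward as one more cost by setting $g_0:=r^*-r$ and $g:=(g_0,\dots,g_M)$. The mean $\bar g:=\sum_{s,a}\mu(s,a)g(s,a)$ satisfies $\bar g_0=0$ and $\bar g\le0$.

**Definition 5 (Restart Schemes)** A *restart scheme* is a randomized procedure that issues a bounded number of commands of two kinds. A *step* plays an action and observes the next state. A *placement* puts the process instantly in a chosen state. The first command is a placement.

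Let $X_j$ be the sum of $g-\bar g$ over the first $j$ steps. The scheme is *$H$-good* if, with probability at least $2/3$, it makes at least $H$ steps, makes at most $b$ placements, and has $\max_j\|X_j\|_\infty\le B/4$.

Appendix B constructs good schemes. The controller repeats the following episode, which replaces placements by actual travel.

**Algorithm 1 (One Episode)**

1. Play $\lceil B/\zeta\rceil$ cheap actions.
2. Run the scheme. Carry out a placement at $s$ by repeating *attempts* until one succeeds. An attempt first plays $\lceil2D/\zeta\rceil$ cheap actions. It then follows a policy that minimizes the expected hitting time of $s$, until $s$ is reached (success) or $\lfloor2D\rfloor$ further time-slots have passed.
3. End the episode when the scheme ends, when $\|X_j\|_\infty>B/4$, or when more than $12b$ attempts would be needed in total.

**Theorem 6** Let $B\ge D$ and define
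$$\varepsilon(B):=\min\Big\{\frac{D\sigma(m)}{B},\ \sqrt{\frac{D\lambda}{B}}\Big\}.$$
Every instance in $\mathcal C$ has a $B$-feasible rule such that, for all $T$,
$$\mathbb E\Delta^{(R)}(T)\le\frac C\zeta\big(T\varepsilon(B)+B\big).$$
If the instance is unichain, the same statement holds with $(T_M+\lambda)/B$ in place of $\varepsilon(B)$.

### 5.2 Worst-Case Rates

The next two results combine Theorems 3 and 6. They are proved in Appendix C.

**Theorem 7** For all $B\ge D$,
$$c\min\Big\{1,\frac{\sigma(m\wedge b)}{\zeta b}\Big\}\ \le\ \ell(B)\ \le\ C\min\Big\{1,\frac{\sigma(m)}{\zeta b},\frac1\zeta\sqrt{\frac\lambda b}\Big\}.$$
The two sides agree up to a universal constant if $b\ge m$ or $b\le\sqrt M$, and up to $C\sqrt\lambda$ otherwise. The single instance $\mathcal I_m$ gives the lower bound for all $B\ge mD$.

For constant $\zeta$, the theorem includes the following cases.

| Regime | $\ell(B)$ |
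|---|---|
| $S\ge M$ and $B\ge MD$ | $\Theta(D\sqrt M/B)$ |
| $S\ge M$ and $\lambda\le B/D\le\sqrt M$ | $\Theta(\sqrt{D\log M/B})$ |
| $M=2^S$ and $B\ge SD$ | $\Theta(DS/B)$ |

**Theorem 8** Let $T\ge CD/\zeta$ and $n_T:=m\wedge(T/D)^{2/3}$. Then
$$c\min\Big\{T,\frac{\sqrt{DT\sigma(n_T)}}{\zeta}\Big\}\ \le\ \mathcal R(T)\ \le\ C\min\Big\{T,\frac{\sqrt{DT\sigma(m)}}\zeta,\frac{(DT^2\lambda)^{1/3}}\zeta\Big\}.$$
The two sides agree up to a universal constant if $T\ge Dm^{3/2}$, and up to $C\lambda^{1/3}$ otherwise.

**Remark 9** After rescaling rewards and costs, $\mathcal I_m$ satisfies Assumptions 1–4 of Singh et al. (2020). Its loss is of order at least $1/B$ for all large $B$, already when $S=M=2$. Allowing the buffer a fixed overshoot, as their policy does, does not change this. The exponential rate in their Theorem 8 therefore cannot hold under those assumptions alone.

### 5.3 UCRL-RESTART

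Now suppose that $p$ is unknown. The agent knows $D$ and $\zeta$, and has $A$ actions.

Let $\tau_k$ be the start of episode $k$. Let $N_k(s,a)$ and $\hat p_k$ be the visit counts and empirical transition probabilities at that time, and put $N_k^+:=\max\{1,N_k\}$. As in Jaksch et al. (2010), let $\mathcal M_k$ be the set of kernels $q$ with
$$\|q(s,a,\cdot)-\hat p_k(s,a,\cdot)\|_1\le e_k(s,a):=\sqrt{14S\log(4A\tau_k)/N_k^+(s,a)}\qquad\forall (s,a).$$

The agent chooses $q_k\in\mathcal M_k$ to maximize $r^*(q)$ subject to $D(q)\le D$, and runs Algorithm 1 as if $q_k$ were the truth. It ends the episode early if some pair $(s,a)$ has been played $N_k^+(s,a)$ times in it, or if it sees a transition that is impossible under $q_k$. If there is no admissible $q$, the episode is one cheap action. If $\varepsilon(B)$ exceeds the constant $c_0$ of Appendix B, the agent simply plays cheap actions throughout.

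**Theorem 10** Let $B\ge D$. On every instance in $\mathcal C$, UCRL-RESTART is $B$-feasible, and for all $T$,
$$\mathbb E\Delta^{(R)}(T)\le\frac C\zeta\Big(T\varepsilon(B)+BS\sqrt{AT\log(4AT)}\Big).$$

Thus both bounds of Theorem 7 persist when $p$ must be learned. We do not claim that the second term is optimal, or that $q_k$ can be computed efficiently.

## Appendix A. Proof of Theorem 3

Let $\mathcal W\subseteq[1,T]$ be the set of times at which the rule works. Let $R$ and $G$ be the numbers of rest and move actions. With $\mathbf 1_s$ the $s$-th unit vector of $\mathbb R^k$, put
$$e(s):=\mathbf 1_s-\tfrac1k\mathbf 1,\qquad z:=\sum_{t\in\mathcal W}e(s_t).$$
Since the $v_j$ sum to zero, the vector of cost regrets is $\sum_jz_jv_j+(G-\zeta R)\mathbf 1$. Also $\Delta^{(R)}=R+G$. By (3),
$$Y:=2\zeta\Delta^{(R)}+\max_i\Delta^{(i)}\ \ge\ \kappa\|z\|_1+G+\zeta R. \tag{4}$$
If $\mathbb P(|\mathcal W|\ge T/2)<1/2$, then $\mathbb EY\ge\zeta T/4$ and we are done. We assume the opposite from now on.

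**The Noise Must Be Paid For.** Consider
$$Z:=\sum_{t\in\mathcal W}\big(e(s_{t+1})-(1-\theta)e(s_t)\big),$$
which is the terminal value of a martingale. Telescoping gives
$$Z=\theta z+e(s_{T+1})-e(s_1)-\sum_{t\le T,\ t\notin\mathcal W}\big(e(s_{t+1})-e(s_t)\big).$$
Hence $\|Z\|_1\le\theta\|z\|_1+2+2J$, where $J$ counts the state changes at times outside $\mathcal W$. Since $\theta\le1/D$, we have $\mathbb EJ\le(\zeta\mathbb ER+2\mathbb EG)/D$. Using $D\theta=\kappa$ and (4),
$$D\,\mathbb E\|Z\|_1\le4\,\mathbb EY+2D. \tag{5}$$

**The Noise Is Large.** Fix a coordinate $j$ and let $V:=\theta T/(4k)$. At a work step, the increment of the $j$-th coordinate is $1\{s_{t+1}=j\}$ minus its conditional mean. That mean is $\theta/k$ or $1-\theta(1-1/k)$. Since $\theta\le1/2$, the conditional variance lies in $[\theta/(2k),1]$. So the sum of the conditional variances reaches $V$ by time $T$ with probability at least $1/2$.

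Stop this coordinate when the sum first reaches $V$, or at time $T$. Call the stopped martingale $U_t$ and its final value $U$. Its conditional variances sum to at most $V+1$, and $\alpha:=\mathbb EU^2\ge V/2$.

An increment $\xi$ is centered with $|\xi|\le1$. Conditionally on the past,
$$\mathbb E\big[(U_t+\xi)^4-U_t^4\big]\le(6U_t^2+4|U_t|+1)\,\mathbb E\xi^2\le(8U_t^2+3)\,\mathbb E\xi^2 .$$
Summing over $t$ and applying Doob's inequality,
$$\mathbb EU^4\le8(V+1)\,\mathbb E\max_tU_t^2+3\alpha\le35(V+1)\alpha.$$
Optional stopping and Hölder's inequality now give
$$\mathbb E|Z_j|\ge\mathbb E|U|\ge\frac{\alpha^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac{V}{2\sqrt{35(V+1)}}\ge c\min\{V,\sqrt V\}.$$

**Completing the Proof.** Summing over $j$,
$$D\,\mathbb E\|Z\|_1\ge c\min\{\kappa T,\sqrt{DTk\kappa}\}.$$
By Lemma 1, $\kappa\ge c\sigma(n)/n$ and $k\kappa\ge c\sigma(n)$. The theorem follows from (5). ∎

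## Appendix B. Proof of Theorem 6

### From Schemes to Feasible Rules

**Lemma 11** Let $D\ge1$ be any upper bound on the diameter, let $B\ge8D$, and run Algorithm 1 with an $H$-good scheme, starting from nonnegative buffers.

(i) On every trajectory, the buffers stay nonnegative.

(ii) On every trajectory, the sum of $r^*-r$ over any initial part of the episode is at most $63B/\zeta$.

(iii) With probability at least $1/2$, the episode lasts at least $H$ time-slots.

**Proof** (i) The first phase fills the buffers. It therefore suffices to show that the $i$-th net cost of any interval in the second phase is at most $B$.

All the $X_j$ have sup-norm at most $B/4$, except possibly the last, which exceeds this by at most $2$. Since $\bar g\le0$, the scheme's steps contribute at most $B/2+2$.

Every initial part of an attempt, including the whole attempt, has net cost at most $0$. So only an attempt already under way at the start of the interval can contribute a positive amount, and that amount is at most $2D$. The total is at most $B/2+2+2D\le B$.

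(ii) The scheme's steps contribute the zeroth coordinate of some $X_j$, which is at most $B/4+2\le B$. Every other time-slot contributes at most $1$. The number of these slots is at most
$$\lceil B/\zeta\rceil+12b\big(\lceil2D/\zeta\rceil+2D\big)\le62B/\zeta.$$

(iii) First ignore the last two stopping conditions. By Markov's inequality, each attempt succeeds with conditional probability at least $1/2$. By the strong Markov property, the scheme has the same law as with instant placements. The first $\lfloor b\rfloor$ placements need at most $2b$ attempts on average, so they need more than $12b$ with probability at most $1/6$. Hence, with probability at least $2/3-1/6$, the scheme makes $H$ steps and neither stopping condition is triggered. ∎

### Three Good Schemes

**Lemma 12** There are universal $c_0,c_1>0$ with the following property. Let $\varepsilon$ be one of

(a) $\sigma(m)/b$,

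(b) $\sqrt{\lambda/b}$,

(c) $(T_M+\lambda)/B$, for a unichain instance. In this case take $D:=\max\{T_M,1\}$.

If $\varepsilon\le c_0$, then $B\ge8D$, and there is an $H$-good scheme with $H=\lceil c_1B/\varepsilon\rceil$.

**Proof** We choose $c_1$ small and then $c_0$ much smaller. In all three cases $b\ge1/c_0$ and $100\le H\le2c_1B/\varepsilon$. In cases (a) and (c) we have $\lambda\le C\varepsilon B$, using (2) for (a). In these two cases, therefore,
$$\lambda/B\le Cc_0,\qquad H\lambda/B^2\le Cc_1. \tag{6}$$

Let $P$ be the transition matrix of $\pi$ on the support of $\nu$, so that $\nu P=\nu$. Define
$$u(s):=\sum_a\pi(a|s)g(s,a)-\bar g .$$
Under $\nu$, the vector $u$ has mean zero, and each coordinate has variance at most $1$.

**Case (a): keeping the state independent of an auxiliary position.**

Let $\Sigma:=\sum_s\nu(s)u(s)u(s)^\top$, and let $E$ be its range. Then $d:=\dim E\le m+1$. Put $w(s):=\Sigma^{-1/2}u(s)$, with the inverse taken on $E$. Let $y_0,\dots,y_M$ be the columns of $\Sigma^{1/2}$. These span $E$, and
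$$\|y_i\|_2\le1,\quad u_i(s)=\langle y_i,w(s)\rangle,\quad \sum_s\nu(s)w(s)=0,\quad \sum_s\nu(s)w(s)w(s)^\top=I_E .$$

Apply Lemma 13 of Appendix E to the $y_i$, with width $B/16$. It gives a compactly supported $C^1$ density $f$ on $E$ such that
$$|\langle y_i,z\rangle|\le B/16\ \text{ on the support of } f,\qquad \Gamma:=\int\|\nabla f\|_2\le C\sigma(m)/B. \tag{7}$$
Here we used that $x\log(e(M+1)/x)$ increases on $(0,M+1]$. If $d=0$, omit $z$ below and take $\Gamma=0$.

Let $h$ be the reciprocal of a large integer. The scheme draws $(z,s)$ from $f\otimes\nu$ and places the process at $s$. It then performs $2H/h$ rounds, each with three parts.

1. Set $z':=z+hw(s)$. With probability $h$, make a step with action drawn from $\pi(\cdot|s)$, and let $s'$ be the next state. Otherwise set $s':=s$.
2. Replace $s'$ by $s''$, using a maximal coupling of the conditional law of $s'$ given $z'$ with $\nu$. If $s''\ne s'$, make a placement at $s''$.
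3. Replace $z'$ by $z''$, using a maximal coupling of the law of $z'$ with $f$. Call the event $z''\ne z'$ a *slip*.

The next round starts from $(z'',s'')$. The couplings use fresh randomness, and the laws are computed from $(z,s)\sim f\otimes\nu$. After part 2, the state has law $\nu$ and is independent of $z'$. After part 3, the pair has law $f\otimes\nu$ again. So this is indeed its law at the start of every round.

*Placements and slips.* Let $\rho$ be the joint density of $(z',s')$, and let $f_h$ be the density of $z'$. The matrix $(1-h)I+hP$ preserves $\nu$ and contracts $L^1$ distances between laws. Therefore
$$\|\rho-f\otimes\nu\|_1\le\sum_s\nu(s)\|f(\cdot-hw(s))-f\|_1\le h\int\sum_s\nu(s)|\langle w(s),\nabla f\rangle|\le h\Gamma .$$
The last step uses Cauchy–Schwarz and the identity covariance of $w$.

Moreover, $f_h=\sum_s\nu(s)f(\cdot-hw(s))$ and $w$ has mean zero. The first-order terms cancel, so $\|f_h-f\|_1=o(h)$ as $h\to0$.

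A round thus has a placement with probability $\frac12\|\rho-f_h\otimes\nu\|_1\le h\Gamma/2+o(h)$, and a slip with probability $o(h)$. For small $h$, the probability of any slip is at most $0.01$. The expected number of placements is at most
$$2+H\Gamma\le2+Cc_1b\le b/10 .$$
So there are more than $b$ placements with probability at most $0.1$.

*Number of steps.* This is binomial with mean $2H$. By Chebyshev's inequality, it is below $H$ with probability at most $2/H\le0.02$.

*Partial sums.* Let $s_l$ be the state at the start of round $l$. If there is no slip, the sum $h\sum_{l\le L}u_i(s_l)$ is the inner product of $y_i$ with the displacement of $z$. By (7), its absolute value is at most $B/8$ for every $L$.

Let $\xi_l$ be the increment of the $i$-th coordinate of $X$ in round $l$, which is zero if no step is made. Conditionally on the past, $|\xi_l|\le2$, $\mathbb E\xi_l=hu_i(s_l)$ and $\mathbb E\xi_l^2\le4h$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
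$$\mathbb Ee^{\eta(\xi_l-hu_i(s_l))}\le e^{4h\eta^2}\qquad\text{for }|\eta|\le1/2 .$$
Take $\eta=\pm64\lambda/B$, which (6) permits. The maximal inequality for nonnegative supermartingales and (6) give
$$\mathbb P\Big(\max_L\Big|\sum_{l\le L}\big(\xi_l-hu_i(s_l)\big)\Big|\ge B/8\Big)\le2e^{-8\lambda+8H\eta^2}\le2e^{-4\lambda}.$$
Summed over the $M+1$ coordinates, this is at most $0.01$. The four failure probabilities total less than $1/3$.

**Case (b): independent blocks.**

Use $\lfloor b\rfloor$ blocks. Each consists of a placement at a fresh sample from $\nu$, followed by $L:=\lceil H/\lfloor b\rfloor\rceil$ steps of $\pi$. Since $H/b\ge c_1D/\varepsilon\ge1$, we have $L\le8c_1B/\sqrt{\lambda b}$.

The block sums of $g-\bar g$ are independent and centered, with coordinates bounded by $2L$. By the maximal Hoeffding inequality, the probability that $\|X\|_\infty$ exceeds $B/8$ at the end of some block is at most
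$$2(M+1)\exp\Big(-\frac{B^2}{512\,bL^2}\Big)\le2(M+1)e^{-c\lambda/c_1^2}\le\frac13 .$$
Inside a block, each coordinate of $X$ moves by at most $2L\le B/8$.

**Case (c): a single block.**

Place the process at a sample from $\nu$ and make $H$ steps of $\pi$. The chain $P$ is irreducible on the whole state space. For a state $x$, let $k_x(s):=\mathbb E_\pi T_{s,x}\in[0,T_M]$. Kac's formula for the mean return time gives
$$\varphi_x:=k_x-Pk_x=1-\mathbf 1_x/\nu(x)\le1.$$
Consequently,
$$\sum_{t\le j}\varphi_x(s_t)=k_x(s_1)-k_x(s_{j+1})+\sum_{t\le j}\big(k_x(s_{t+1})-Pk_x(s_t)\big).$$
By stationarity, each martingale increment on the right has variance
$$\mathbb E_\nu\big[k_x^2-(Pk_x)^2\big]=\mathbb E_\nu\big[\varphi_x(k_x+Pk_x)\big]\le2T_M.$$
Since $u$ has mean zero, $u(s)=-\sum_x\nu(x)u(x)\varphi_x(s)$. Using $\|u\|_\infty\le2$ and Doob's inequality,
$$\mathbb E\max_{j\le H}\Big\|\sum_{t\le j}u(s_t)\Big\|_\infty\le2T_M+4\sqrt{2T_MH}\le(2c_0+8\sqrt{c_1})B\le B/80 .$$
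This maximum therefore exceeds $B/8$ with probability at most $0.1$.

The remainder $X_j-\sum_{t\le j}u(s_t)$ is a martingale with increments bounded by $2$ in each coordinate. By the maximal Azuma inequality and (6), its sup-norm ever exceeds $B/8$ with probability at most $2(M+1)e^{-B^2/(512H)}\le0.1$. ∎

### Completing the Proof

Let $\varepsilon$ be any of the three quantities in Lemma 12. If $\varepsilon>c_0$, playing only cheap actions gives regret at most $T\le T\varepsilon/c_0$.

Otherwise, repeat Algorithm 1 with the scheme of Lemma 12. This rule is $B$-feasible by Lemma 11(i). Let $K$ be the number of episodes that start by time $T$. At most $T/H+1$ of them last $H$ slots or more, and each does so with conditional probability at least $1/2$. Hence $\mathbb EK\le2(T/H+1)$. By Lemma 11(ii),
$$\mathbb E\Delta^{(R)}(T)\le\frac{126B}\zeta\Big(\frac TH+1\Big)\le\frac C\zeta(T\varepsilon+B).\qquad∎$$

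## Appendix C. Proofs of Theorems 7 and 8

**Proof of Theorem 7.** The upper bound follows from Theorem 6.

For the lower bound, take $\mathcal I_n$ with $n=m\wedge b$, and any $B$-feasible rule. Split time into intervals of length
$$W:=\big\lceil C_2\max\{B/\zeta,\ Bb/\sigma(n)\}\big\rceil ,$$
where $C_2$ is a large constant. Then $\zeta W\ge C_2B$, $W\sigma(n)/n\ge C_2B$ and $DW\sigma(n)\ge C_2B^2$. So the right side of Theorem 3 at horizon $W$ is at least $3B-D\ge2B$.

Conditionally on the past, the behavior within an interval is itself a rule, so Theorem 3 applies to it. Every net cost over the interval is at most $B$. The expected reward regret of the interval is therefore at least $B/(2\zeta)$. The loss is at least
$$\frac{B}{2\zeta W}\ge c\min\Big\{1,\frac{\sigma(n)}{\zeta b}\Big\}.$$

If $b\ge m$, this matches the upper bound. If $b<m$, then $\sigma(b)\ge\sqrt b$, which leaves a factor of at most $C\sqrt\lambda$. If in addition $b\le\sqrt M$, then $\sigma(b)\ge\min\{b,\sqrt{b\lambda/2}\}$, and the bounds match again. ∎

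**Proof of Theorem 8.** For the upper bound, apply Theorem 6 with $B=\sqrt{DT\sigma(m)}$ or with $B=(DT^2\lambda)^{1/3}$.

For the lower bound, apply Theorem 3 with $n=n_T$. Since $n^2/\sigma(n)\le n^{3/2}\le T/D$, we have $T\sigma(n)/n\ge\sqrt{DT\sigma(n)}$. A feasible rule has $\max_i\Delta^{(i)}(T)\le0$, so
$$2\zeta\,\mathbb E\Delta^{(R)}(T)\ge c\min\{\zeta T,\sqrt{DT\sigma(n)}\}-D .$$
The condition $T\ge CD/\zeta$ absorbs the last term.

If $T\ge Dm^{3/2}$, then $n_T=m$ and the bounds match. Otherwise $\sqrt{DT\sigma(n_T)}\ge D^{1/3}T^{2/3}$. ∎

## Appendix D. Proof of Theorem 10

We may assume $\varepsilon(B)\le c_0$. Lemma 12 then gives the same $H$ for every kernel of diameter at most $D$. The maximizer $q_k$ exists whenever some kernel is admissible, because $D(\cdot)$ is lower semicontinuous and the admissible pairs $(q,\mu)$ form a compact set. Parts (i) and (ii) of Lemma 11 hold on every trajectory, with $r^*(q_k)$ in place of $r^*$. In particular, the rule is $B$-feasible.

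Let $n_k(s,a)$ count the visits to $(s,a)$ in episode $k$ up to time $T$. We use two facts from Jaksch et al. (2010, Lemma 17 and equation (20)).

- The confidence set formed at time $t$ excludes $p$ with probability at most $t^{-6}$.
- If $n_k\le N_k^+$ for all $k$, then $\sum_k\sum_{s,a}n_k(s,a)/\sqrt{N_k^+(s,a)}\le(1+\sqrt2)\sqrt{SAT}$.

**Regret When Confidence Intervals Fail.** By the stopping condition on visits, an episode that starts at time $t$ lasts at most $t$ slots. Episodes with $p\notin\mathcal M_k$ therefore contribute at most $\sum_tt^{-5}\le2$ to the expected regret.

**Regret When Confidence Intervals Hold.** Call episode $k$ *valid* if $\tau_k\le T$ and $p\in\mathcal M_k$. In a valid episode $r^*(q_k)\ge r^*(p)$, so its regret is at most $63B/\zeta$. It remains to bound the number $K$ of valid episodes.

Let $G_k$ be the event that episode $k$ has at least $H$ slots in $[1,T]$, or is ended by the visit condition by time $T$, or contains time $T$. A pair visited $N\ge1$ times triggers the visit condition at most $1+\log_2N\le2\sqrt N$ times. So at most $T/H+2\sqrt{SAT}+1$ of the events $G_k$ occur.

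If the transitions of a valid episode followed $q_k$, Lemma 11(iii) would give $G_k$ conditional probability at least $1/2$. Couple this hypothetical episode with the real one, using the same internal randomness and a maximal coupling of each transition. While the two agree, they separate at $(s,a)$ with probability
$$\tfrac12\|p(s,a,\cdot)-q_k(s,a,\cdot)\|_1\le e_k(s,a).$$
Hence, conditionally on the history at $\tau_k$,
$$\mathbb P(G_k)\ge\frac12-\mathbb E\sum_{s,a}n_k(s,a)e_k(s,a).$$
Summing over valid episodes gives
$$\tfrac12\mathbb EK\le T/H+2\sqrt{SAT}+1+CS\sqrt{AT\log(4AT)} .$$
Multiplying by $126B/\zeta$ and using $B/H\le\varepsilon(B)/c_1$ completes the proof. ∎

## Appendix E. Two Geometric Lemmas

**Proof of Lemma 1.** We use the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) in the following form. Given a probability measure on a finite subset of $\mathbb R^k$ and $\alpha\in(0,1/2)$, some set of at most $Ck\alpha^{-1}\log(1/\alpha)$ of its points meets every closed half-space of measure at least $\alpha$.

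Let $C_0$ be a large constant. If $n<2C_0$, take $k=2$, $\kappa=1$ and $v_1=-v_2=(1,-1,0,\dots,0)$. Otherwise let
$$k:=\lfloor n/C_0\rfloor,\qquad N:=\min\big\{k,\ 1+\lfloor\tfrac14\log(M/n)\rfloor\big\}.$$

Following the block argument of Montgomery-Smith (1990), partition $\{1,\dots,k\}$ into $N$ groups of size at most $2k/N$. Fix $z\in\mathbb R^k$, and let $\xi$ be uniform on $\{\pm1\}^k$. For a group $G$, the sum $\sum_{j\in G}\xi_jz_j$ is symmetric, has variance $\|z_G\|_2^2$, and has fourth moment at most $3\|z_G\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$ it is at least
$$\tfrac12\|z_G\|_2\ge\sqrt{N/(8k)}\,\|z_G\|_1 .$$
The groups are independent. So the half-space $\{\xi:\langle\xi,z\rangle\ge\sqrt{N/(8k)}\,\|z\|_1\}$ has measure at least $\alpha:=(3/32)^N$.

The net theorem gives a set of sign vectors that meets all these half-spaces. Its size is at most $Cke^{4N}\le Ce^4M/C_0\le M$. List its elements as $\xi^1,\dots,\xi^M$, with repetitions if needed, and set
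$$v_j(i):=\frac12\Big(\xi^i_j-\frac1k\sum_l\xi^i_l\Big).$$
These vectors lie in $[-1,1]^M$ and sum to zero. If $\sum_jz_j=0$, then $\sum_jz_jv_j(i)=\langle\xi^i,z\rangle/2$. Thus (3) holds with $\kappa=\sqrt{N/(32k)}\ge c\sigma(n)/n$. ∎

The second lemma is a Fisher-information counterpart of the Gaussian estimate for intersections of slabs in Gluskin (1989).

**Lemma 13** Let $y_1,\dots,y_K$ span a Euclidean space of dimension $d\ge1$, with $\|y_i\|_2\le1$. For every width $\omega>0$ there is a $C^1$ probability density $f$, supported in $\{z:|\langle y_i,z\rangle|\le\omega\ \forall i\}$, such that
$$\int\|\nabla f\|_2\le\frac{\sqrt{20\,d\log(eK/d)}}{\omega}.$$

**Proof** By scaling, take $\omega=1$. Let $\psi(t)$ equal $1$ for $|t|\le1/2$, equal $\sin^2(\pi t)$ for $1/2\le|t|\le1$, and vanish elsewhere. This function is even and log-concave, and its derivative is Lipschitz. With $U:=-\log\psi$, we have $U''=0$ for $|t|<1/2$, and $\psi U''=2\pi^2$ for $1/2<|t|<1$.

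Let $\beta:=8\log(K/d)$ and
$$f(z)\ \propto\ e^{-\beta\|z\|_2^2/2}\prod_i\psi(\langle y_i,z\rangle).$$
The gradient of $f$ is Lipschitz and compactly supported, so the Laplacian of $f$ integrates to zero. Writing $Z$ for a sample from $f$, this identity reads
$$\int_{f>0}\frac{\|\nabla f\|_2^2}{f}=\beta d+\sum_i\|y_i\|_2^2\,\mathbb EU''(\langle y_i,Z\rangle). \tag{8}$$

Fix $i$ with $y_i\ne0$. The variable $\langle y_i,Z\rangle$ has density proportional to $e^{-\beta_it^2/2}\psi(t)\chi(t)$, where $\beta_i=\beta/\|y_i\|_2^2\ge\beta$. Here $\chi$ is obtained by integrating the other factors over the directions orthogonal to $y_i$. It is even, and it is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\chi$ is nonincreasing on $[0,\infty)$. Comparing the integrands at $t+1/2$ and at $t$ gives
$$\mathbb EU''(\langle y_i,Z\rangle)\le2\pi^2\,\frac{\int_{1/2}^1e^{-\beta_it^2/2}\chi(t)\,dt}{\int_0^{1/2}e^{-\beta_it^2/2}\chi(t)\,dt}\le2\pi^2e^{-\beta/8}=\frac{2\pi^2d}{K}.$$
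So (8) is at most $d(8\log(K/d)+2\pi^2)\le20\,d\log(eK/d)$. By Cauchy–Schwarz, $\int\|\nabla f\|_2$ is at most the square root of (8). ∎
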